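# A SUPERPOLYNOMIAL LOWER BOUND FOR ANNEALING RANDOM SEARCH WITH STOCHASTIC AVERAGING UNDER MONOTONE COOLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far Model-based Annealing Random Search with Stochastic Averaging (MARS-SA) can be accelerated by tuning. The test problem is the first benchmark of Hu and Wang (2011), the discrete weighted sphere in $n$ variables, composed with the increasing function they use to make it positive. For a fixed exploration probability and any $\gamma<1/9$, we prove that MARS-SA needs more than $\exp(n^\gamma)$ evaluations, with probability tending to one as $n$ grows. This holds for all gains, sample sizes, and nonincreasing temperatures, even if they depend on $n$ and on the history of the search. The best such tuning needs at most $\exp(n^{1/2+o(1)})$ evaluations. With suitable parameters, polynomially many evaluations suffice after any one of three changes: allowing reheating, making the objective nonnegative by an affine map instead, or returning to the original MARS update.

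## 1 INTRODUCTION

Model-based methods for black-box optimization draw candidate solutions from a parameterized distribution, which they refit to the observed performance. They include the cross-entropy method (Rubinstein and Kroese 2004), model reference adaptive search (Hu, Fu, and Marcus 2007), and Model-based Annealing Random Search (MARS) (Hu and Hu 2010). MARS uses importance sampling to approximate the Boltzmann distributions of Annealing Adaptive Search (Romeijn and Smith 1994), and its convergence theory calls for a growing sample size.

Hu and Wang (2011) removed this requirement by averaging the unnormalized importance weights across iterations. They proved that the resulting algorithm, MARS-SA, converges with a constant sample size under slow monotone cooling. They also found it faster than MARS on four benchmarks with 15 variables. The approach was developed further by Hu, Zhou, and Fan (2014).

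However, these convergence theorems concern a fixed problem, and they leave open what good tuning can achieve as the dimension $n$ grows. We show that the answer depends on a seemingly harmless step in the experiments of Hu and Wang. Their analysis assumes a nonnegative objective, so they pass each benchmark through a bounded increasing function. On their first benchmark, a separable concave quadratic, this step makes MARS-SA superpolynomially slow under every monotone annealing schedule. For a fixed exploration probability and $\gamma<1/9$, no choice of gains and sample sizes is likely to find the optimum in $\exp(n^\gamma)$ evaluations when $n$ is large (Theorem 8). Suitably tuned, MARS solves the same transformed problem in polynomial time, so the observed ranking of the two algorithms reverses in high dimension.

We know of no published running-time lower bound for MARS-SA. The closest results concern other algorithms:

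- Fitness-proportional selection can be exponentially slow on linear functions (Happ et al. 2008). Dang, Eremeev, and Lehre (2019) prove such a bound for large populations, and show that rescaling the fitness, or lowering the mutation rate when the weights are moderate, removes it.
- Shapiro (2002) describes how a poorly scaled learning rate makes a product model converge prematurely.
- Importance weights degenerate in high dimension (Bengtsson, Bickel, and Li 2008; Chatterjee and Diaconis 2018).
- First-order phase transitions can defeat simulated tempering (Bhatnagar and Randall 2004).

The last two phenomena motivate our argument. They do not suffice here, because an adaptive gain can rescale the weights at will, and the algorithm may wait for rare favorable samples. The main new step shows that sustained progress at low temperature must repeatedly risk a collapse of the model to a single point, whatever the gains.

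Section 2 specifies the problem and the admissible tunings. Section 3 proves the lower bound, Section 4 proves the upper bounds, and Section 5 concludes.

## 2 MARS-SA ON THE WEIGHTED SPHERE

Let $\mathbb X=\{-5,-4.5,\dots,5\}^n$ and $H_1(x)=-\sum_i ix_i^2$, with maximizer $x^*=0$. For $x\in\mathbb X$ write $y_i=4x_i^2$, which is one of the eleven squares $0,1,4,\dots,100$. Define
$$D(x)=\sum_{i=1}^n i\,y_i=-4H_1(x)\in\{0,1,\dots,100n^2\}.$$
Hu and Wang maximize $\Psi(H_1(x))$, where $\Psi(u)=80+u/(1+0.0125|u|)$. This objective equals $25600/(320+D(x))$. More generally, we fix $c_1,c_2,s>0$ and consider
$$H(x)=f(D(x)),\qquad f(t)=c_1(c_2+t)^{-s}. \tag{1}$$
Their objective has $s=1$. The exploration probability $\beta\in(0,1)$ is fixed throughout.

**MARS-SA with arbitrary tuning**

**Step 0:** Set $q_0(i,v)=1/21$ for every coordinate $i$ and value $v$. Set $S_0=0$ and $k=0$.

**Step 1:** Choose a sample size $N_k\ge1$, a temperature $T_{k+1}>0$, and a gain $\alpha_k\in(0,1)$, except that $\alpha_0=1$. Put $b_k=1/T_{k+1}$.

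**Step 2:** Draw $X_k^1,\dots,X_k^{N_k}$ independently. Each is, with probability $\beta$, a *uniform sample* from $\mathbb X$. Otherwise it is a *model sample* from $\phi_k(x)=\prod_iq_k(i,x_i)$. Put $\hat\phi_k=(1-\beta)\phi_k+\beta21^{-n}$.

**Step 3:** Set
$$S_{k+1}(i,v)=(1-\alpha_k)S_k(i,v)+\frac{\alpha_k}{N_k}\sum_{\ell}\frac{e^{b_kH(X_k^\ell)}}{\hat\phi_k(X_k^\ell)}I\{X^\ell_{k,i}=v\}.$$

**Step 4:** Normalize the rows of $S_{k+1}$ to obtain $q_{k+1}$. Increase $k$ and return to Step 1.

A *policy* is any rule, possibly randomized, for making the choices in Step 1. It may depend on $n$, on $H$, and on the entire past. It is *monotone* if $T_1\ge T_2\ge\cdots$. Every tuning covered by the convergence theorem of Hu and Wang is monotone. We let $\mathscr F_k$ contain all information available just before Step 2 of iteration $k$, including the types of the earlier samples.

The rows of $S_k$ have a common sum $W_k$. Hence for $k\ge1$,
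$$q_{k+1}(i,v)=\frac{q_k(i,v)+\sum_\ell w_k(X_k^\ell)I\{X_{k,i}^\ell=v\}}{1+\sum_\ell w_k(X_k^\ell)},\qquad w_k(x)=\theta_k\frac{e^{b_kH(x)}}{\hat\phi_k(x)}, \tag{2}$$
where $\theta_k=\alpha_k/((1-\alpha_k)N_kW_k)$. We call $w_k(x)$ the *weight* of $x$. A policy can give $\theta_k$ any positive value.

## 3 LOWER BOUND FOR MARS-SA

We first fix the scales of the argument. Choose $\gamma,\rho>0$ with $3\gamma<\rho<s/(s+2)$, and put
$$L=n^\gamma,\qquad r=n^\rho,\qquad K=100L,\qquad \varepsilon=e^{-20L}.$$
Thus $L^3=o(r)$ and $r=o(n)$. All statements are for sufficiently large $n$. Constants may depend on $\beta,f,\gamma,\rho$, but never on the policy. Only the first $\lfloor e^L\rfloor$ evaluations matter, so we consider iterations $k<\lfloor e^L\rfloor$ and may assume $N_k\le e^L$.

Let $d(x)$ be the number of nonzero coordinates of $x$. We measure progress by
$$d_k=\sum_i(1-a_k(i)),\qquad\text{where } a_k(i)=q_k(i,0).$$
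Let $p_k(i,\cdot)$ be the law of $y_i$ under $\phi_k$, and let $z_k(i)$ be its smallest mode. Define
$$V_k=\sum_i\big(1-p_k(i,z_k(i))\big),\qquad \Lambda_k(x)=\sum_i\sum_{u<y_i}p_k(i,u).$$
A point $x$ is *model-typical* at iteration $k$ if:

- (M1) $|d(x)-d_k|\le3(\sqrt{d_kL}+L)$.
- (M2) $p_k(i,y_i)\ge e^{-4L}$ for all $i$.
- (M3) $\phi_k(x)\ge e^{-4L}\big/\big[\binom n{d(x)}20^{d(x)}\big]$.
- (M4) If $V_k>64L$, then $\Lambda_k(x)\ge1$. If $V_k\le64L$, then $y$ differs from $z_k$ in at most $K$ coordinates.

Let $n'=\lceil n/2\rceil$. A point is *uniform-typical* if $d(x)\ge0.9n$ and at most $n'/21+2\sqrt{nL}$ of its last $n'$ coordinates are zero. Let $\Omega$ be the event that every sample is typical for its type.

**Lemma 1** $P(\Omega^c)=O(ne^{-2L})$.

*Proof.* Condition on $\mathscr F_k$ and on the type of a sample. By Bernstein's inequality, (M1) and the second part of (M4) each fail with probability at most $2e^{-4L}$. Summing the probabilities of the excluded values shows that (M2) fails with probability at most $11ne^{-4L}$, and (M3) with probability at most $(n+1)e^{-4L}$.

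The variable $\Lambda_k$ is a sum of independent terms in $[0,1]$, with mean $\frac12\sum_i(1-\sum_up_k(i,u)^2)\ge V_k/2$. By Chernoff's bound, the first part of (M4) fails with probability at most $e^{-4L}$. By Hoeffding's inequality, a uniform sample is atypical with probability at most $2e^{-4L}$. There are at most $e^{2L}$ samples. $\square$

Since $d_{k+1}$ is a convex combination of $d_k$ and the values $d(X_k^\ell)$, on $\Omega$ we have
$$d_{k+1}\ge\min\{0.9n,\ d_k-3(\sqrt{d_kL}+L)\}. \tag{3}$$
The arithmetic-geometric mean inequality gives $\phi_k(x)\le(d_k/d(x))^{d(x)}$. As $80^{0.8}>21$, it follows that
$$\beta21^{-n}\le\hat\phi_k(x)\le21^{-n}\qquad\text{if } d_k\le n/100\text{ and } d(x)\ge0.8n. \tag{4}$$

The next lemma is a standard exponential supermartingale estimate.

**Lemma 2** Let $C\ge1$, and let $A_k,B_k\in\mathscr F_{k+1}$ satisfy $P(A_k|\mathscr F_k)\le CP(B_k|\mathscr F_k)$. With probability at least $1-e^{-2L}$, every interval $J$ of iterations satisfies
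$$\sum_{k\in J}I\{A_k\}\le4C\Big(4L+\sum_{k\in J}I\{B_k\}\Big).$$

*Proof.* Checking the four cases gives
$$\exp\Big(\frac{I\{A_k\}}{4C}-I\{B_k\}\Big)\le1+\frac{I\{A_k\}}{2C}-\frac{I\{B_k\}}2.$$
So the product of the left sides over $J$ has mean at most one. By Markov's inequality it exceeds $e^{4L}$ with probability at most $e^{-4L}$. There are at most $e^{2L}$ intervals. $\square$

An *$h$-crossing* is an interval $[k_0,k_1)$ on which $d_k\in[h,2h]$ and for which $d_{k_0}-d_{k_1}\ge h/2$. Put
$$b_*=\frac{n^{2s+1}}{c_1\,180000^{s}}.$$
Iteration $k$ is *hot* if $d_k\in[n/200,n/100]$ and $b_k\le b_*$. It is *cold* if $d_k\in[r,2r]$ and $b_k>b_*$.

In a hot iteration, a gain large enough for model samples to matter also lets a uniform sample erase the progress made.

**Lemma 3** The probability that $\Omega$ occurs and some $(n/200)$-crossing consists of hot iterations is at most $e^{-2L}$.

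*Proof.* In a hot iteration, a model-typical $x$ has $n/300\le d(x)\le n/30$. Then $D(x)\ge d(x)^2/2\ge n^2/180000$, so $b_kH(x)\le n$. By (M3),
$$w_k(x)\le\theta_k\,e^{n+4L}\,2^n\,20^{n/30}/(1-\beta)\le\theta_k7^n.$$
By (4), a uniform-typical point has weight at least $\theta_k21^n$.

Let $A_k$ be the event that $k$ is hot and $\theta_k\ge21^{-n}$. Let $B_k$ be the event that, in addition, $X_k^1$ is a uniform sample. Lemma 2 applies with $C=1/\beta$. On $B_k\cap\Omega$, the uniform samples supply at least a third of the denominator in (2), so $d_{k+1}\ge0.3n$. This cannot happen during the crossing.

Outside the exceptional event of Lemma 2, the crossing therefore contains $O(L)$ occurrences of $A_k$. By (3), each lowers $d_k$ by $O(\sqrt{nL})$. Every other iteration lowers it by at most $ne^L3^{-n}$, because uniform samples have $d(x)>d_k$. The total decrease is $O(\sqrt{nL^3})=o(n)$, which is too small for a crossing. $\square$

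In a cold iteration, the weights at different values of $D$ are widely separated.

**Lemma 4** Let $k$ be cold and let $x$ be model-typical. If $x'$ is uniform-typical, or is model-typical with $D(x')>D(x)$, then $w_k(x')\le\varepsilon^2w_k(x)$.

*Proof.* Model-typical points have at most $3r$ nonzero coordinates, so $D(x)\le300nr$. Also $\hat\phi_k(x)\le1$.

If $x'$ is model-typical, (M3) gives $-\ln\hat\phi_k(x')=O(r\ln n)$. Since $D$ is integer valued,
$$b_k(H(x)-H(x'))\ge b_*|f'(300nr+1)|\ge c\,n^sr^{-s-1}$$
for some $c>0$. This is of larger order than $r\ln n$, because $\rho(s+2)<s$.

If $x'$ is uniform-typical, then $D(x')\ge0.4n^2$, so $H(x')\le H(x)/2$. Hence $b_k(H(x)-H(x'))\ge c\,n(n/r)^s$, whereas $-\ln\hat\phi_k(x')=O(n)$. $\square$

For cold $k$, let $t_k$ be the largest value of $D$ among the model-typical points of weight greater than $\varepsilon$, with $t_k=-\infty$ if there are none. This quantity is $\mathscr F_k$-measurable. A model-typical point has weight at most $\varepsilon$ if $D>t_k$. By Lemma 4, it has weight at least $1/\varepsilon$ if $D<t_k$.

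We now classify the cold iterations. Suppose first that there is a model sample. Let $D_1\le D_2$ be the two smallest values of $D$ among the model samples, counted with multiplicity, with $D_2=\infty$ if there is only one. The model samples with $D=D_1$ are the *leaders*. The iteration is

- *idle* if $D_1>t_k$;
- a *tie* if $D_1=\min\{t_k,D_2\}$;
- a *collapse* if $D_1<\min\{t_k,D_2\}$.

If all samples are uniform, the iteration is an *injection* when some uniform-typical sample has weight greater than $\varepsilon$. Otherwise it is *idle*.

Write $\|p-p'\|=\sum_i\max_u|p(i,u)-p'(i,u)|$, and identify a vector $y$ with the matrix of its point masses. On $\Omega$, each cold iteration other than an injection satisfies
$$\|p_{k+1}-(1-\lambda_k)p_k-\lambda_k\nu_k\|\le e^{-18L}, \tag{5}$$
where $\lambda_k\in[0,1]$ and $\nu_k$ is a convex combination of the leaders' vectors $y$. We can take $\lambda_k=0$ in an idle iteration. We can take $\lambda_k=1$ in a collapse, where the leader is unique. Indeed, in each case the neglected terms make up a fraction at most $e^L\varepsilon$ of the denominator in (2), and $ne^L\varepsilon\le e^{-18L}$. Over all iterations, the errors in (5) total at most $\eta=e^{-17L}$.

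Call coordinate $i$ *shielded* at iteration $k$ if $z_k(i)\ne0$ and at least $2K$ indices $j$ satisfy
$$j\,z_k(j)>i\,z_k(i)\qquad\text{and}\qquad a_k(j)\ge a_k(i)/3. \tag{6}$$
In words, many costlier coordinates are at least comparably likely to be corrected. A tie is *safe* if $V_k\le64L$ and no leader is zero in a shielded coordinate. Otherwise it is *risky*.

The next two lemmas use the double counting method known in combinatorics as switching.

**Lemma 5** In a cold iteration,
$$P(\text{risky tie with all samples typical}\mid\mathscr F_k)\le330\,P(\text{collapse}\mid\mathscr F_k).$$

*Proof.* Condition also on the sample types. Let $\omega$ be the list of the vectors $y$ of the model samples. Its probability $P(\omega)$ is a product of entries of $p_k$. Consider the lists of positive probability that form a risky tie and whose members satisfy (M4).

A *move* replaces a leader $y$ by a vector $y'$ with $\Delta=D(y)-D(y')>0$. The new list $\omega'$ is a collapse and has the same $D_2$. The changed sample is its unique leader, and $D(y)=\min\{t_k,D_2\}$. Thus $\omega'$ determines both the position of the changed sample and $\Delta$.

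Suppose $V_k>64L$. Fix a leader of each list, and use all moves that lower one entry $y_i$ to some $u<y_i$. The ratios $P(\omega')/P(\omega)=p_k(i,u)/p_k(i,y_i)$ sum to at least $\Lambda_k\ge1$. Given $\omega'$, each of the 55 possible pairs $(y_i,u)$ determines $i=\Delta/(y_i-u)$ and hence $\omega$. Summing over $\omega$ proves the inequality with constant 55.

Suppose $V_k\le64L$. For each list fix a leader $y$ and a shielded $i$ with $y_i=0$. By (M4), at least $K$ of the indices $j$ in (6) have $y_j=z_k(j)$. For each of them, make the move $y'_i=z_k(i)$, $y'_j=0$. Then $\Delta=jz_k(j)-iz_k(i)>0$, and
$$\frac{P(\omega')}{P(\omega)}=\frac{p_k(i,z_k(i))}{p_k(j,z_k(j))}\cdot\frac{a_k(j)}{a_k(i)}\ge\frac1{11}\cdot\frac13.$$
Given $\omega'$, the index $j$ is one of the at most $K$ coordinates where $y'$ differs from $z_k$. Together with $\Delta$, it determines $iz_k(i)$, which leaves at most ten choices of $i$. So each $\omega'$ arises at most $10K$ times, while the moves from $\omega$ have total probability at least $KP(\omega)/33$. $\square$

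**Lemma 6** In a cold iteration, let $B_k$ be the event that all samples are uniform and one of them has weight at least one. Then $P(\text{injection}\mid\mathscr F_k)\le2P(B_k|\mathscr F_k)$. On $B_k\cap\Omega$ we have $d_{k+1}\ge0.45n$.

*Proof.* The second claim follows from (2). For the first, let $E_1$ be the set of uniform-typical points of weight greater than $\varepsilon$. Let $E_2$ be the set of all points of weight at least one.

Take $x\in E_1$, choose $m$ nonzero coordinates among its last $n'$, and set them to zero. This lowers $D$ by at least $mn/2$. On $[0,100n^2]$ we have $b_k|f'|\ge c/n$ for some $c>0$. By (4), the weight is multiplied by at least $\beta e^{cm/2}$, provided $m\le0.1n$. So for a suitable integer $m=O(L)$, the new point lies in $E_2$.

Let $Z=\lfloor n'/21+2\sqrt{nL}\rfloor$. Each $x\in E_1$ has at least $\binom{n'-Z}m$ images, and each image has at most $\binom{Z+m}m20^m$ preimages. Since $L^3=o(n)$,
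$$|E_1|\le\Big(\frac{20(Z+m)}{n'-Z-m}\Big)^m|E_2|=\big(1+O(\sqrt{L/n})\big)^m|E_2|\le2|E_2|.$$
Thus $E_1$ is a union of two sets, each no larger than $E_2$. A batch of uniform samples is therefore at most twice as likely to meet $E_1$ as to meet $E_2$. $\square$

Safe ties carry no comparable risk, but they allow only limited progress.

**Lemma 7** On $\Omega$, if every iteration in $[k_0,k_1)$ is cold and is either idle or a safe tie, then $d_{k_0}-d_{k_1}\le O(L^2)$.

*Proof.* Initial idle iterations change $d_k$ by at most $\eta$ in total, so assume that $k_0$ is a safe tie. Put $z=z_{k_0}$ and $\pi_k=\prod_{k_0\le j<k}(1-\lambda_j)$. Let $k_2$ be the first $k\le k_1$ with $\pi_k<e^{-5L}$, or $k_1$ if there is none. Then $\sum_{k_0\le k<k_2}\lambda_k\le5L+1$.

In a safe tie, (M4) gives $\|\nu_k-p_k\|\le\|\nu_k-z_k\|+\|z_k-p_k\|\le K+V_k\le2K$. By (5),
$$\sum_{k_0\le k<k_2}\|p_{k+1}-p_k\|=O(L^2). \tag{7}$$
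This proves the lemma if $k_2=k_1$. Assume from now on that $k_2<k_1$.

By (7) and $V_{k_0}\le64L$, only $O(L^2)$ coordinates have $p_k(i,z(i))\le1/2$ for some $k\in[k_0,k_2]$. Let $R$ consist of the remaining coordinates with $z(i)\ne0$. Then $z_k=z$ on $R$ throughout $[k_0,k_2]$. Since $d_{k_0}\le|\{i:z(i)\ne0\}|+V_{k_0}$, we also have $|R|\ge d_{k_0}-O(L^2)$.

Let $R'$ be the set of $i\in R$ in which some leader is zero during $[k_0,k_2)$. We claim that $|R'|=O(L^2)$. Take $i\in R'$, and let $k$ be the first iteration with such a leader. By (M2) and (5),
$$e^{-4L}\le a_k(i)\le\pi_ka_{k_0}(i)+\eta,\qquad a_k(j)\ge\pi_ka_{k_0}(j)-\eta\quad\text{for all } j.$$
In particular $a_{k_0}(i)\ge e^{-4L}/2$. The value of $\lfloor\log_2a_{k_0}(i)\rfloor$ therefore divides $R'$ into $O(L)$ classes. If $j$ is in the class of $i$, then
$$a_k(j)\ge a_k(i)/2-2\eta\ge a_k(i)/3.$$
Choose $i$ to minimize $iz(i)$ in its class. The tie at iteration $k$ is safe, so $i$ is not shielded. Hence fewer than $2K$ members $j$ of the class have $jz(j)>iz(i)$. At most ten have $jz(j)=iz(i)$. Each class thus has $O(L)$ members, which proves the claim.

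For $i\in R\setminus R'$, we have $a_{k_2}(i)\le e^{-5L}+\eta$. As long as $a_k(i)<e^{-4L}$, condition (M2) prevents any leader from being zero in coordinate $i$. So $a_k(i)$ can increase only through the errors in (5). By induction, $a_{k_1}(i)\le e^{-5L}+2\eta$. Consequently $d_{k_1}\ge|R\setminus R'|-1\ge d_{k_0}-O(L^2)$. $\square$

We can now state the main result.

**Theorem 8** Fix an objective of the form (1), an exploration probability $\beta\in(0,1)$, and $0<\gamma<s/(3s+6)$. There is an $n_0$ such that the following holds for all $n\ge n_0$ and every monotone policy. With probability at least $1-\exp(-n^\gamma)$, each of the first $\lfloor\exp(n^\gamma)\rfloor$ solutions evaluated by MARS-SA differs from $x^*$ in at least $n^{3\gamma}$ coordinates. For the objective of Hu and Wang, any $\gamma\in(0,1/9)$ is allowed.

The function $f$ is flat far from the optimum and much steeper near it. To leave the region favored by uniform samples, the algorithm must cool below $1/b_*$. At such temperatures the weights closer to the optimum are too unequal to be averaged, and a monotone policy cannot warm up again.

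*Proof of Theorem 8:* Choose $\rho\in(3\gamma,s/(s+2))$. We work on $\Omega$. By (M1), it suffices to show that $d_k\ge r$ at every iteration under consideration.

(i) Suppose that $d_k<r$ for some $k$. For $h\in\{n/200,r\}$, let $k_1$ be the first time with $d_{k_1}<h$. Let $k_0-1$ be the last earlier time with $d_{k_0-1}>2h$, which exists because $d_0=20n/21$. By (3), $d_{k_0}\ge3h/2$, so $[k_0,k_1)$ is an $h$-crossing.

The $(n/200)$-crossing precedes the $r$-crossing. Since $b_k$ is nondecreasing, either the first consists of hot iterations or the second consists of cold iterations. Lemma 3 deals with the first possibility. We now exclude the second.

(ii) Call iteration $k$ *frozen* if there is a collapse $j<k$ such that all iterations strictly between $j$ and $k$ are cold and are not injections. This event belongs to $\mathscr F_k$. If $y$ is the vector of the leader at $j$, then
$$\|p_k-y\|\le(k-j)e^{-18L}\le\eta.$$
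This follows from (5) by induction: while the bound holds, (M2) forces every model sample to have the vector $y$. Hence a run of frozen cold iterations without injections lowers $d_k$ by at most $2\eta$.

(iii) Apply Lemma 2 to the two events of Lemma 6, restricted to cold iterations. Apply it also to the two events of Lemma 5, restricted to cold iterations that are not frozen. Assume that both conclusions hold, and consider an $r$-crossing of cold iterations.

The event $B_k$ of Lemma 6 cannot occur during the crossing, so the crossing contains $O(L)$ injections. Any two collapses that are not frozen are separated by an injection, so there are $O(L)$ such collapses. It follows that there are $O(L)$ risky ties that are not frozen.

(iv) By (3), each of the $O(L)$ iterations counted in (iii) lowers $d_k$ by $O(\sqrt{rL})$. Removing them leaves $O(L)$ intervals. Each interval is either frozen throughout and free of injections, or consists of idle iterations and safe ties. By (ii) and Lemma 7, each lowers $d_k$ by $O(L^2)$. The total decrease is
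$$O(\sqrt{rL^3}+L^3)=o(r),$$
which contradicts the definition of an $r$-crossing.

The events we have excluded have total probability $O(ne^{-2L})\le e^{-L}$. $\square$

## 4 UPPER BOUNDS AND COMPARISON WITH MARS

In this section we show that the bound cannot be made fully exponential. We also show that it depends on monotone cooling, on the transformation, and on the averaging scheme. The exponents are not optimized. "With high probability" means with probability tending to one as $n\to\infty$.

Put $b^\circ=n^{2s+5}$. For large $n$,
$$b^\circ|f'(t)|\ge2n^2\qquad\text{for }0\le t\le100n^2+1. \tag{8}$$
The first construction makes MARS-SA imitate an elitist mutation and selection scheme, in the spirit of the (1+1) evolutionary algorithm (Droste, Jansen, and Wegener 2002).

**Theorem 9** For the objective (1), there are policies with $N_k=1$ and adaptive gains that find $x^*$ with high probability within

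(a) $O(n^5\ln n)$ evaluations, switching between two temperatures;

(b) $\exp(O(\sqrt n\ln^3n))$ evaluations, at a constant temperature.

*Proof.* We use two kinds of phase.

A *selection phase* with integer target $t$ takes $b_k=b^\circ$ and $\theta_k=\exp(-b^\circ f(t+\frac12))$ until a sample with $D\le t$ appears. By (8), that sample has weight at least $e^{n^2}$, and each earlier one has weight at most $e^{-n^2}21^n/\beta$. Suppose the phase lasts at most $e^n$ iterations. Then the entries of $q_k$ change by at most $e^{-n}$ before the last iteration. They end within $e^{-n}$ of the point mass at the accepted sample, which becomes the current point $x$.

A *mutation phase* consists of $\lceil(66/\beta)\ln n\rceil$ iterations in which the sample $x'$ has weight between $1$ and $e$ times $n^{-2}21^{-n}/\hat\phi_k(x')$. These weights are $O(n^{-2})$, so $q_k(i,x_i)\ge1-O(n^{-2}\ln n)$ throughout. By the argument for (4), with $x$ in place of $x^*$, a sample differing from $x$ in at least $0.8n$ coordinates has weight at least $n^{-2}$. Each iteration produces such a sample, with a zero in a prescribed coordinate, with probability at least $\beta/22$. So with probability at least $1-n^{-2}$, the phase ends with $q_k(i,0)\ge n^{-2}/2$ for every $i$.

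Let $j\in\{1,\lceil\sqrt n\rceil\}$. An *attempt* starts with a selection phase with target $100n^2$, which takes one iteration. It then repeats rounds consisting of a mutation phase and a selection phase with target $\lfloor(1-j/n)D(x)\rfloor$.

Setting the $j$ largest terms of $D(x)$ to zero meets this target. After a successful mutation phase, the resulting point is sampled with probability at least $n^{-3j}$ per iteration. Selection thus takes at most $n^{3j+1}$ iterations, except with probability $e^{-n}$. With high probability the attempt reaches $D=0$ in $O((n/j)\ln n)$ rounds.

For (a), take $j=1$, and implement mutation with $b_k=1/f(0)$ and $\theta_k=n^{-2}21^{-n}$.

For (b), take $j=\lceil\sqrt n\rceil$ and keep $b_k=b^\circ$. In each mutation iteration, guess $t$ uniformly from $\{0,\dots,100n^2\}$ and set $\theta_k=n^{-2}21^{-n}e^{-b^\circ f(t)}$. If the sample has $D=t$, its weight is as required. This has probability $1/(100n^2+1)$ whatever the sample is. Begin a new attempt whenever a guess is wrong or a selection phase exceeds $n^{3j+1}$ iterations.

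An attempt makes $O(\sqrt n\ln^2n)$ guesses, so from any state it succeeds with probability at least $\exp(-O(\sqrt n\ln^3n))$. It costs at most $\exp(O(\sqrt n\ln n))$ evaluations. Repetition gives (b). $\square$

Next we replace $\Psi$ by an affine map. The Boltzmann distributions are then product distributions, and a direct tracking argument applies.

**Theorem 10** Let $H=4(H_1+25n^2)=100n^2-D$. With $N_k=1$, and with $\alpha_k=n^{-18}$ and $T_k=n^{22}/k$ for $k\ge1$, MARS-SA finds $x^*$ within $n^{22}$ evaluations with high probability.

*Proof.* Consider $k<n^{22}$. Let $g_k=e^{b_kH}/Z_k$ be the Boltzmann distribution, with marginals $g_k(i,v)$. Put $\xi_k=g_k(X_k)/\hat\phi_k(X_k)\le21^n/\beta$, $\alpha=n^{-18}$, and $J=5n^{19}$. For $k\ge J$,
$$\frac{S_{k+1}(i,v)}{Z_k}=\sum_{j=k-J+1}^kc_{jk}\,\xi_jI\{X_{j,i}=v\}+O(e^{-n}),\qquad c_{jk}=\alpha(1-\alpha)^{k-j}\frac{Z_j}{Z_k}\le\alpha. \tag{9}$$
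Over $J$ iterations, $e^{b_jH(x)}$ changes by a factor $1+O(1/n)$. Hence $\sum_jc_{jk}g_j(i,v)=(1+O(1/n))g_{k+1}(i,v)$.

Call $(i,v)$ *common* at $k$ if $4iv^2b_k\le7\ln n$, and call $x$ common if all its pairs $(i,x_i)$ are. A common pair was also common earlier, and it has $g_k(i,v)\ge n^{-7}/21$. Uncommon points have total $g_k$-probability at most $21n^{-6}$. By Markov's inequality, $\alpha\sum_k\xi_kI\{X_k\text{ uncommon}\}\le1/n$ with high probability.

Let $\sigma$ be the first $k$ at which $g_k(x)>C\hat\phi_k(x)$ for some common $x$, where $C\ge2/\beta$ is a constant. Then $\sigma>J$. Apply Azuma's inequality to the terms of (9) that come from common samples, stopped at $\sigma$. With high probability, all these sums are within $n^{-8}$ of the sums of their conditional means.

Consequently, for $J\le k<\sigma$, the rows of (9) sum to at most $1+O(1/n)$. The entries at pairs common at $k+1$ are at least $(1-O(1/n))g_{k+1}(i,v)$. The implied constants do not depend on $C$. Multiplying over coordinates gives $\phi_{k+1}(x)\ge e^{-O(1)}g_{k+1}(x)$ for common $x$. For a large enough $C$, this shows that $\sigma\ne k+1$, so $\sigma\ge n^{22}$.

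Finally, $x^*$ is always common. For $k\ge n^{22}/2$ we have $g_k(x^*)\ge\prod_{i\ge1}(1+20e^{-i/2})^{-1}>0$. Each such iteration before $\sigma$ samples $x^*$ with probability bounded away from zero. $\square$

Finally, we return to the objective (1). The original MARS of Hu and Hu (2010) normalizes the weights within each batch. For product models, it replaces Steps 3 and 4 by
$$q_{k+1}(i,v)=(1-\alpha_k)q_k(i,v)+\alpha_k\sum_\ell\bar w_\ell I\{X_{k,i}^\ell=v\},$$
where the $\bar w_\ell$ sum to one and are proportional to $e^{b_kH(X_k^\ell)}/\hat\phi_k(X_k^\ell)$.

**Theorem 11** For the objective (1), MARS with $N_k=n^6$, $\alpha_k=n^{-6}$, and $b_k\ge b^\circ$ for all $k\ge0$ finds $x^*$ within $O(n^{17})$ evaluations with high probability.

*Proof.* Condition on the sample types and on the whole batch except coordinate $i$ of sample $\ell$. By (8), $\bar w_\ell$ is largest when this coordinate is zero. It is zero with probability $a_k(i)$ or $1/21$, according to the type. Summing over $\ell$ gives
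$$E\Big[\sum_\ell\bar w_\ell I\{X^\ell_{k,i}=0\}\,\Big|\,\mathscr F_k\Big]\ge\min\{a_k(i),1/21\}.$$
Thus $a_k(i)$ starts at $1/21$, has nonnegative drift below that value, and has steps of size at most $n^{-6}$. Apply Azuma's inequality to its martingale part on every time interval. With high probability, $a_k(i)\ge1/42$ for all $i$ throughout any fixed horizon of $O(n^{11})$ iterations.

Let $\mu_k$ be the mean of $D$ under $\phi_k$. Suppose that $\mu_k\ge1/2$ and that all $a_k(i)\ge1/42$. Under $\phi_k$,
$$\operatorname{Var}D\ge\sum_ia_k(i)(E[iy_i])^2\ge\frac{\mu_k^2}{42n},\qquad E(\mu_k-D)^+\ge\frac{\operatorname{Var}D}{200n^2}\ge2\delta,$$
where $\delta=cn^{-3}$ for some $c>0$. So a model sample has $D\le\mu_k-\delta$ with probability at least $\delta/(100n^2)$. Except with probability exponentially small in $n$, the batch contains such a sample.

By (8), the samples minimizing $D$ carry all but $e^{-n}$ of the weight. Hence $\mu_{k+1}\le\mu_k-n^{-6}\delta/2$. It follows that $\mu_k<1/2$ within $O(n^{11})$ iterations. Then $\phi_k(x^*)\ge1/2$, and that batch contains $x^*$ with high probability. $\square$

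## 5 CONCLUSIONS

On the transformed weighted sphere of Hu and Wang, with a fixed exploration probability, the cost of MARS-SA under the best monotone policy lies between $\exp(n^{1/9-o(1)})$ and $\exp(n^{1/2+o(1)})$. Their convergence theorem therefore cannot be strengthened to a polynomial-time guarantee on this benchmark by any choice of gains, sample sizes, or cooling rate. Polynomial time is recovered by reheating with adaptive gains, by an affine positivity map, or by the MARS update.

These results are asymptotic in $n$ and do not conflict with the experiments at $n=15$. The exact exponent remains open, as does the case where $\beta$ tends to zero with $n$.
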